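\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ddiv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bfseries Geometry dependence of a superlinear GMRES bound:\\
a short proof without capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The residuals of preconditioned GMRES for convection-diffusion problems can be bounded by a product formed from the Dirichlet eigenvalues of a symmetric, uniformly elliptic operator with bounded coefficients. Francesconi, Kar\'atson, Lados and Rowlett proved that this bound is continuous in the domain, uniformly in the iteration index, by appealing to the theorems of Chenais and \v{S}ver\'ak. We give a short, self-contained proof. For open subsets of a fixed bounded set, it covers $\gamma$-convergence, small $C^1$ deformations, and Hausdorff convergence of the complements when the sets are convex, uniformly Lipschitz, or planar with a bounded number of holes. The three Hausdorff cases follow from one cut-off argument and an elementary inequality on a boundary strip. In particular, \v{S}ver\'ak's theorem is obtained without potential theory. The same lemmas give convergence of finite element eigenvalues on shape regular, increasingly fine meshes of polygons in these classes, which need not be convex.
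\end{abstract}

\section{Introduction}

The Dirichlet eigenvalues of an elliptic operator may jump when the domain is perturbed, even if the perturbation is small in the Hausdorff distance. They behave continuously once the domains are restricted to a suitable class. The classical results of this kind are due to Chenais \cite{Chenais}, for uniformly Lipschitz sets, and to \v{S}ver\'ak \cite{Sverak}, for planar sets with a bounded number of holes; the books \cite{BB,Henrot,HP} describe the theory.

Francesconi, Kar\'atson, Lados and Rowlett \cite{FKLR} brought this question into numerical linear algebra. They bound the $k$th relative residual of preconditioned GMRES, applied to a discretized convection-diffusion problem on $\Omega$, by
\[
 q_k(\Omega)=\prod_{j=1}^k\bigl(1+K\lambda_j(\Omega)\bigr)^{-1/2}.
\]
Here $K>0$ is a constant and $\lambda_j(\Omega)$ are the Dirichlet eigenvalues of $-\ddiv(G\nabla)$. Their main result says that, for domains in a fixed box, $q_k(\Omega)$ is continuous in $\Omega$ uniformly in $k$. It holds under convergence of the solutions of the Dirichlet problem, under Hausdorff convergence in the convex, uniformly Lipschitz and \v{S}ver\'ak classes, and under small $C^1$ deformations of a Lipschitz or Jordan domain.

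The proof in \cite{FKLR} starts from the theorems of Chenais and \v{S}ver\'ak for the Laplacian. It transfers them to general $G$ through the equivalence of $\gamma$-convergence and Mosco convergence, quotes the continuity of each eigenvalue, and then treats small and large $k$ separately. The deepest ingredient is \v{S}ver\'ak's theorem. The proofs of it known to us use capacities and boundary estimates from potential theory \cite{Sverak,BZ,BB,HP}, or duality with a Neumann problem \cite{CD}.

Our purpose is to prove the whole result without quoting any theorem on varying domains. Beyond basic Hilbert and Sobolev space theory, we need only Rellich's theorem, the Poincar\'e inequality and the min--max principle. The central estimate is
\[
 \int_{\{\dist(x,\R^n\setminus\Omega)<r\}} w^2
 \le Cr^2\bigl(\|\nabla w\|_{L^2}^2+\|w\|_{L^\infty}^2\bigr)
 \qquad (w\in C_c^\infty(\Omega)),
\]
which holds for small $r$, uniformly in each of the three classes. It allows a bounded function to be cut off near the boundary while its energy stays bounded, and boundedness is all that weak compactness requires. The term $\|w\|_{L^\infty}$ accounts for the small holes of a planar set: a hole of diameter less than $r$ affects an area of order $r^2$. Hence capacities are never needed. The dependence on $k$ is then handled by a single telescoping inequality.

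The closest earlier argument is that of R\"osler and Stepanenko \cite{RS}, who deduce Mosco convergence from Poincar\'e inequalities on boundary strips by means of cut-off functions. We follow this plan. Their planar theorem requires, among other things, that the limit be the interior of its closure, with a boundary of measure zero that has no arbitrarily small components. Our addition is the $L^\infty$ term together with a truncation. It permits holes that shrink to points, and no assumption on the limit remains. The other devices are classical. Covering by discs centred on the boundary goes back to Hayman \cite{Hayman}. Bounded cut-offs are used to detect zero boundary values in, e.g., \cite{KM}. The passage from strong to norm convergence of operators is the collective compactness argument of \cite{Anselone}.

Section \ref{s:setting} recalls the bound and expresses it through solution operators. Section \ref{s:cont} proves the main result, Theorem \ref{t:main}. Section \ref{s:disc} draws the consequences for finite element spaces, and Section \ref{s:concl} contains closing comments.

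\section{Iterative solution of convection-diffusion problems: the bound in terms of eigenvalues}\label{s:setting}

We first recall where the quantity $q_k$ comes from. We then define it for arbitrary closed subspaces, so that the continuous and discrete levels can be treated together.

\subsection{The problem and the convergence estimate}

Throughout, $B\subset\R^n$ is a nonempty bounded open set (a box in \cite{FKLR}). The coefficient $G\in L^\infty(B;\R^{n\times n})$ is symmetric and satisfies $G(x)\xi\cdot\xi\ge m|\xi|^2$ for a.e.\ $x$ and all $\xi$, with $m>0$. The motivating problem is
\[
 -\ddiv(G\nabla u)+\mathbf w\cdot\nabla u=f\quad\text{in }\Omega,\qquad u|_{\partial\Omega}=0,
\]
on a planar domain $\Omega\subset B$, with a divergence-free $C^1$ field $\mathbf w$. Discretize it by conforming finite elements and apply GMRES, preconditioned by the symmetric part $S_h$ of the matrix. Starting from an estimate of Moret \cite{Moret}, it is derived in \cite[Section 2]{FKLR} that the residuals satisfy
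\[
 \|r_k\|_{S_h}\le q_k(\Omega)\,\|r_0\|_{S_h},\qquad K=m/\|\mathbf w\|_{L^\infty(B)}^2 .
\]
Experiments there suggest that $K$ may be doubled. None of this is used below, where $K>0$ is any fixed number.

\subsection{Eigenvalues on the continuous and discrete levels}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(B)$; the latter symbol also denotes operator norms. Let $H=H_0^1(B)$, with norm $\|\nabla v\|$. For open $\Omega\subset B$, extension by zero makes $H_0^1(\Omega)$ a closed subspace of $H$. Weak compactness and Rellich's theorem give the following fact.
\begin{itemize}
\item[$(*)$] A bounded sequence in a closed subspace $V\subset H$ has a subsequence converging, weakly in $H$ and strongly in $L^2$, to an element of $V$. In particular, if the sequence has a limit in $L^2$, that limit lies in $V$.
\end{itemize}

Set $a(u,v)=\int_BG\nabla u\cdot\nabla v$. By the Poincar\'e inequality there is $\lambda_*>0$ with $a(v,v)\ge\lambda_*\|v\|^2$ on $H$. For a closed subspace $V\subset H$ and $f\in L^2$, define $R_Vf\in V$ by
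\[
 a(R_Vf,v)=(f,v)\qquad(\forall v\in V).
\]
Taking $v=u:=R_Vf$ gives $\lambda_*\|u\|^2\le a(u,u)\le\|f\|\,\|u\|$, and hence
\begin{equation}\label{e:apriori}
 \|R_Vf\|\le\|f\|/\lambda_*,\qquad a(R_Vf,R_Vf)\le\|f\|^2/\lambda_* .
\end{equation}
Since also $(f,R_Vg)=a(R_Vf,R_Vg)$, the operator $R_V$ is compact, self-adjoint and nonnegative on $L^2$. Its eigenvalues, in nonincreasing order, are
\begin{equation}\label{e:minmax}
 \mu_j(V)=\max_{\substack{Y\subset L^2\\ \dim Y=j}}\ \min_{\substack{f\in Y\\ \|f\|=1}}(R_Vf,f)\ \in[0,1/\lambda_*].
\end{equation}
The finite values of $\lambda_j(V):=1/\mu_j(V)\in(0,\infty]$ are the eigenvalues of the problem $a(u,v)=\lambda(u,v)$ $(\forall v\in V)$. We define
\begin{equation}\label{e:q}
 q_k(V)=\prod_{j=1}^k\Bigl(\frac{\mu_j(V)}{\mu_j(V)+K}\Bigr)^{1/2}
       =\prod_{j=1}^k\bigl(1+K\lambda_j(V)\bigr)^{-1/2}.
\end{equation}
For $V=H_0^1(\Omega)$ we write $R_\Omega$, $\lambda_j(\Omega)$ and $q_k(\Omega)$. For a finite element space $V$, the $\lambda_j(V)$ with $j\le\dim V$ are the usual discrete eigenvalues, and $q_k(V)=0$ for $k>\dim V$.

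\section{Continuous domain dependence under geometric deformations}\label{s:cont}

The argument has two parts. We show that the whole sequence $(q_k)$ converges as soon as the solutions of the Dirichlet problems do, and then we verify the latter under the geometric hypotheses.

\subsection{From the solutions to the bound}

\begin{definition}[$\gamma_G$-convergence]
Open sets $\Omega_i\subset B$ \emph{$\gamma_G$-converge} to an open set $\Omega\subset B$ if $R_{\Omega_i}f\to R_\Omega f$ in $L^2$ for every $f\in L^2$.
\end{definition}

\begin{proposition}\label{p:spec}
Let $\theta=(1+K\lambda_*)^{-1/2}<1$. For closed subspaces $V,W\subset H$,
\begin{equation}\label{e:modulus}
 \sum_{k=1}^\infty|q_k(V)-q_k(W)|\le\frac{\|R_V-R_W\|^{1/2}}{\sqrt K\,(1-\theta)^2}.
\end{equation}
If $V_i\subset H$ are closed subspaces and $R_{V_i}f\to R_Vf$ for every $f\in L^2$, then $\|R_{V_i}-R_V\|\to0$. Consequently
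\begin{equation}\label{e:concl}
 \lambda_j(V_i)\to\lambda_j(V)\ \text{ for every } j,
 \qquad \sum_{k=1}^\infty|q_k(V_i)-q_k(V)|\to0 .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{e:minmax}, $|\mu_j(V)-\mu_j(W)|\le\|R_V-R_W\|$. The map $\mu\mapsto\mu/(\mu+K)$ is $1/K$-Lipschitz on $[0,\infty)$, and $|\sqrt s-\sqrt t|\le\sqrt{|s-t|}$. So corresponding factors in \eqref{e:q} for $V$ and $W$ differ by at most $\eta=(\|R_V-R_W\|/K)^{1/2}$. All factors lie in $[0,\theta]$. Exchanging them one at a time gives $|q_k(V)-q_k(W)|\le k\theta^{k-1}\eta$, and summation yields \eqref{e:modulus}.

By \eqref{e:apriori} and Rellich's theorem, the self-adjoint operators $E_i=R_{V_i}-R_V$ all map the unit ball of $L^2$ into one compact set $\mathcal C\subset L^2$. They are uniformly bounded and tend to $0$ pointwise, hence uniformly on $\mathcal C$. Therefore
\[
 \|E_i\|^2=\|E_i^2\|\le\sup_{g\in\mathcal C}\|E_ig\|\to0 .\qedhere
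\]
\end{proof}

To check the hypothesis we use the easy direction of Mosco's criterion \cite{Mosco}.

\begin{lemma}\label{l:mosco}
Let $V_i,V$ be closed subspaces of $H$ with the following properties.
\begin{enumerate}[label=\textup{(M\arabic*)},leftmargin=3.2em]
\item Every $v$ in a dense subset of $V$ is the limit in $H$ of some $v_i\in V_i$.
\item If, along a subsequence, $u_i\in V_i$ are bounded in $H$ and $u_i\to u$ in $L^2$, then $u\in V$.
\end{enumerate}
Then $R_{V_i}f\to R_Vf$ in $L^2$ for every $f\in L^2$.
\end{lemma}

\begin{proof}
By \eqref{e:apriori} and $(*)$, each subsequence of $u_i=R_{V_i}f$ has a further subsequence converging weakly in $H$ and strongly in $L^2$. Its limit $u$ lies in $V$ by (M2). For $v_i\to v$ as in (M1),
\[
 a(u,v)=\lim a(u_i,v_i)=\lim(f,v_i)=(f,v).
\]
Thus $u=R_Vf$, whichever subsequence was chosen.
\end{proof}

\subsection{An inequality on the boundary strip}

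Let $D(x,r)$ be the open ball with centre $x$ and radius $r$, and put $d_\Omega(x)=\dist(x,\R^n\setminus\Omega)$. For open $\Omega,\Omega'\subset B$, the Hausdorff distance between $\overline B\setminus\Omega$ and $\overline B\setminus\Omega'$ equals
\[
 d_H(\Omega,\Omega'):=\|d_\Omega-d_{\Omega'}\|_\infty .
\]
We consider a density condition and a topological condition on an open set $\Omega\subset B$. Here $c,\rho>0$ and $p\in\mathbb N$.
\begin{itemize}[leftmargin=3.2em]
\item[(D)] $|D(x,s)\setminus\Omega|\ge c\,|D(x,s)|$ for all $x\in\partial\Omega$ and $0<s\le\rho$.
\item[(T)] $n=2$, and $\R^2\setminus\Omega$ has at most $p$ connected components.
\end{itemize}

\begin{remark}\label{r:classes}
These conditions include the classes of \cite{FKLR}. A convex set satisfies (D) with $c=1/2$, because it has a supporting hyperplane at each boundary point.

As in \cite{Chenais,FKLR}, \emph{uniformly Lipschitz} refers to the uniform cone property. This means that for each $x\in\partial\Omega$ there is an open cone $\Gamma\subset D(0,\rho)$ with vertex $0$, fixed aperture and fixed radius $\rho$, such that $y+\Gamma\subset\Omega$ for all $y\in\overline\Omega\cap D(x,\rho)$. A point $y\in\Omega\cap(x-\Gamma)$ would give $x\in y+\Gamma\subset\Omega$. So the cone $x-\Gamma$ misses $\Omega$, and (D) holds with uniform constants.

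Finally, if $B$ is a planar box and $B\setminus\Omega$ or $\overline B\setminus\Omega$ has at most $p$ components, then (T) holds with $p+1$.
\end{remark}

\begin{lemma}\label{l:strip}
Let $\Omega$ satisfy \textup{(D)} or \textup{(T)}. There are $C,r_0>0$, depending only on $n$ and the constants in that condition, such that
\[
 \int_{\{d_\Omega<r\}}w^2\le Cr^2\bigl(\|\nabla w\|^2+\|w\|_\infty^2\bigr)
 \qquad(w\in C_c^\infty(\Omega),\ 0<r\le r_0).
\]
\end{lemma}

\begin{proof}
Choose a maximal set $X\subset\partial\Omega$ of points with mutual distances at least $r$. The balls $D_x=D(x,2r)$, $x\in X$, cover $\Omega\cap\{d_\Omega<r\}$. The balls $D(x,r/2)$ are disjoint, so by comparing volumes any ball of radius $2r$ contains at most $5^n$ points of $X$. In particular no point lies in more than $5^n$ of the $D_x$. We claim that
\begin{equation}\label{e:local}
 \int_{D_x}w^2\le C_1r^2\int_{D_x}|\nabla w|^2
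\end{equation}
for all $x\in X$ under (D), and for all but at most $25p$ points of $X$ under (T). An exceptional disc contributes at most $4\pi r^2\|w\|_\infty^2$, so the lemma follows by summation.

Assume (D) and $2r\le\rho$, and let $\bar w$ be the mean of $w$ on $D_x$. Since $w=0$ on $D_x\setminus\Omega$, we have $c|D_x|\bar w^2\le\int_{D_x}(w-\bar w)^2$. Hence $\int_{D_x}w^2\le(1+1/c)\int_{D_x}(w-\bar w)^2$, and the Poincar\'e inequality on a ball gives \eqref{e:local}.

Assume (T). Call $x\in X$ exceptional if $\Omega$ contains a circle with centre $x$ and radius $s\in(0,2r)$. The component of $\R^2\setminus\Omega$ through such an $x$ cannot cross this circle. It therefore lies in $D_x$ and contains at most $25$ points of $X$. So at most $25p$ points are exceptional. For any other $x$, the function $w$ has a zero on each circle $S=\partial D(x,s)$ with $0<s<2r$. Thus $|w|\le\int_S|\nabla w|$ on $S$, and the Cauchy--Schwarz inequality gives
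\[
 \int_Sw^2\le(2\pi s)^2\int_S|\nabla w|^2 .
\]
Integrating in $s$ proves \eqref{e:local} with $C_1=16\pi^2$.
\end{proof}

\subsection{Geometric continuity of the Sobolev spaces}

The next lemma replaces the convex case and the theorems of Chenais and \v{S}ver\'ak. Its limit set $\Omega$ is an arbitrary open subset of $B$.

\begin{lemma}\label{l:cut}
Suppose that $d_H(\Omega_i,\Omega)\to0$, and that all $\Omega_i$ satisfy \textup{(D)} with the same $c,\rho$, or all satisfy \textup{(T)} with the same $p$. Then \textup{(M1)} and \textup{(M2)} hold for $V_i=H_0^1(\Omega_i)$ and $V=H_0^1(\Omega)$.
\end{lemma}

\begin{proof}
If $v\in C_c^\infty(\Omega)$, then $d_\Omega$ has a positive lower bound on the support of $v$. Hence $v\in C_c^\infty(\Omega_i)$ for large $i$, which gives (M1).

Let $u_i\in H_0^1(\Omega_i)$ satisfy $\|\nabla u_i\|\le A$ and $u_i\to u$ in $L^2$. By density we may assume $u_i\in C_c^\infty(\Omega_i)$. Fix $M>0$ and truncate smoothly:
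\[
 w_i=M\tanh(u_i/M),\qquad u^M=M\tanh(u/M).
\]
Then $w_i\in C_c^\infty(\Omega_i)$, $|w_i|\le M$, $\|\nabla w_i\|\le A$, and $w_i\to u^M$ in $L^2$. Put
\[
 \delta_i=d_H(\Omega_i,\Omega)+\frac1i,\qquad
 \chi_i=\min\bigl\{1,\ (d_{\Omega_i}/\delta_i-1)_+\bigr\}.
\]
On the support of $\chi_i$ we have $d_{\Omega_i}\ge\delta_i$, and so $d_\Omega\ge1/i$. Thus $\chi_iw_i$ is a Lipschitz function with compact support in $\Omega$, and it belongs to $H_0^1(\Omega)$.

Moreover $|\nabla\chi_i|\le1/\delta_i$, and outside the strip $\{d_{\Omega_i}<2\delta_i\}$ we have $\chi_i=1$ and $\nabla\chi_i=0$ a.e. For large $i$, Lemma \ref{l:strip} bounds the $L^2$ norm of $w_i$ on this strip by $C_M\delta_i$, with $C_M$ independent of $i$. Therefore
\[
 \|\chi_iw_i-w_i\|\le C_M\delta_i\to0,\qquad \|\nabla(\chi_iw_i)\|\le A+C_M ,
\]
and $(*)$ shows that $u^M\in H_0^1(\Omega)$.

Finally, $\|\nabla u^M\|\le\liminf\|\nabla w_i\|\le A$ for every $M$, and $u^M\to u$ in $L^2$ as $M\to\infty$ by dominated convergence. A second use of $(*)$ gives $u\in H_0^1(\Omega)$.
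\end{proof}

For smooth deformations a change of variables suffices, and the boundary plays no role.

\begin{lemma}\label{l:deform}
Let $\Omega,\Omega_i\subset B$ be open, and let $F_i:\Omega\to\Omega_i$ be $C^1$ diffeomorphisms with
\begin{equation}\label{e:C1}
 \sup_{x\in\Omega}\bigl(|F_i(x)-x|+\|F_i'(x)-I\|\bigr)\to0 .
\end{equation}
For large $i$, the map $T_iv=v\circ F_i^{-1}$, with extension by zero, is an isomorphism of $H_0^1(\Omega)$ onto $H_0^1(\Omega_i)$. For every closed subspace $V\subset H_0^1(\Omega)$, conditions \textup{(M1)} and \textup{(M2)} hold with $V_i=T_iV$.
\end{lemma}

\begin{proof}
The map $T_i$ sends $C_c^1(\Omega)$ onto $C_c^1(\Omega_i)$. Since $F_i'\to I$ uniformly, it changes $\|v\|$ and $\|\nabla v\|$ by factors that tend to $1$ uniformly in $v$. This proves the first assertion. For $v\in C_c^1(\Omega)$, the gradient $\nabla v$ is uniformly continuous on $\R^n$, so
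\[
 \int_B\nabla T_iv\cdot\nabla v
 =\int_\Omega\bigl((F_i')^{-\top}\nabla v\bigr)\cdot\bigl((\nabla v)\circ F_i\bigr)\,|\det F_i'|
 \to\|\nabla v\|^2 .
\]
As $\|\nabla T_iv\|\to\|\nabla v\|$, it follows that $T_iv\to v$ in $H$. By density this holds for all $v\in H_0^1(\Omega)$, which gives (M1).

In (M2) write $u_i=T_iv_i$ with $v_i\in V$ bounded in $H$. By $(*)$, a subsequence of $v_i$ converges in $L^2$ to some $v\in V$. Along it, $u_i-v=T_i(v_i-v)+(T_iv-v)\to0$ in $L^2$. Hence $u=v\in V$.
\end{proof}

\subsection{Continuity of the GMRES bound}

We can now assemble the main result, with $B$, $G$ and $K$ as in Section \ref{s:setting}.

\begin{theorem}\label{t:main}
Let $\Omega_i$ and $\Omega$ be open subsets of $B$, and assume one of the following.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Omega_i$ $\gamma_G$-converges to $\Omega$.
\item $d_H(\Omega_i,\Omega)\to0$, and the $\Omega_i$ are convex, or uniformly Lipschitz, or more generally satisfy \textup{(D)} with common constants.
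\item $n=2$, $d_H(\Omega_i,\Omega)\to0$, and the number of components of $\R^2\setminus\Omega_i$ is bounded.
\item There are $C^1$ diffeomorphisms $F_i$ of $\Omega$ onto $\Omega_i$ satisfying \eqref{e:C1}.
\end{enumerate}
Then $\Omega_i$ $\gamma_G$-converges to $\Omega$, $\lambda_j(\Omega_i)\to\lambda_j(\Omega)$ for every $j$, and
\[
 \sup_{k\ge1}|q_k(\Omega_i)-q_k(\Omega)|\le\sum_{k=1}^\infty|q_k(\Omega_i)-q_k(\Omega)|\to0 .
\]
\end{theorem}

\begin{proof}
Conditions (M1) and (M2) hold in cases (ii) and (iii) by Remark \ref{r:classes} and Lemma \ref{l:cut}, and in case (iv) by Lemma \ref{l:deform}. By Lemma \ref{l:mosco}, each case therefore implies (i). Now apply Proposition \ref{p:spec}.
\end{proof}

In \cite[Section 3.5]{FKLR} the result is phrased for one-parameter families, as follows.

\begin{corollary}
Let $\{\Omega_t\}_{t\in(-\varepsilon,\varepsilon)}$ be open subsets of $B$. The map $t\mapsto(q_k(\Omega_t))_{k\ge1}$, with values in $\ell^1$ or in $\ell^\infty$, is continuous at every $t$ such that, for each sequence $t_i\to t$, the sets $\Omega_{t_i}$ and $\Omega_t$ satisfy one of \textup{(i)--(iv)}. In particular, for a $\gamma_G$-continuous family it is continuous, and uniformly continuous on compact subintervals.
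\end{corollary}

\begin{proof}
Apply Theorem \ref{t:main} along each sequence $t_i\to t$. The last claim follows because continuous maps on compact intervals are uniformly continuous.
\end{proof}

\begin{remark}
Case (iii) covers the polygonal approximations of the Koch snowflake. The bound on the number of components is used only to count the exceptional discs in Lemma \ref{l:strip}. It cannot be omitted, as the perforated domains of \cite[Section 3.4]{FKLR} show.
\end{remark}

\section{Continuous domain dependence on the discrete level}\label{s:disc}

Proposition \ref{p:spec} and Lemma \ref{l:mosco} apply to any closed subspaces of $H$. The two discrete convergence theorems of \cite[Section 4]{FKLR} therefore follow from the same arguments.

\subsection{A transformed fixed finite element space}

\begin{theorem}
Assume \textup{(iv)} of Theorem \ref{t:main}. Let $V\subset H_0^1(\Omega)$ be finite dimensional, and let $V_i=\{v\circ F_i^{-1}:v\in V\}$. Then \eqref{e:concl} holds.
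\end{theorem}

\begin{proof}
Combine Lemma \ref{l:deform}, Lemma \ref{l:mosco} and Proposition \ref{p:spec}.
\end{proof}

\subsection{Refined meshes on approximating polygons}

In \cite{FKLR} the approximating polygons are convex, because the proof uses $H^2$ regularity. We only interpolate smooth test functions, so this restriction disappears. Mosco convergence of Galerkin spaces is used similarly, for fractal screens, in \cite{CHMB}.

\begin{theorem}
Let $n=2$, and let $\Omega_i\subset B$ be polygonal domains converging to an open set $\Omega\subset B$ as in \textup{(ii)} or \textup{(iii)} of Theorem \ref{t:main}. Equip the $\Omega_i$ with uniformly shape regular conforming triangulations of mesh size $h_i\to0$. Let $V_i$ consist of the continuous piecewise linear functions vanishing on $\partial\Omega_i$. Then \eqref{e:concl} holds with $V=H_0^1(\Omega)$.
\end{theorem}

\begin{proof}
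Since $V_i\subset H_0^1(\Omega_i)$, condition (M2) follows from Lemma \ref{l:cut}. If $v\in C_c^\infty(\Omega)$, then $v\in C_c^\infty(\Omega_i)$ for large $i$, so its nodal interpolant $v_i$ lies in $V_i$. The standard interpolation estimate \cite[Section 3.1]{Ciarlet} states that $\|\nabla(v-v_i)\|_\infty\le Ch_i\|\nabla^2v\|_\infty$, with $C$ depending only on the shape regularity. This gives (M1). Lemma \ref{l:mosco} and Proposition \ref{p:spec} finish the proof.
\end{proof}

\section{Conclusions and future directions}\label{s:concl}

For Hausdorff convergence in the convex, uniformly Lipschitz and \v{S}ver\'ak classes, the geometry enters the proof at one point only, namely the strip inequality of Lemma \ref{l:strip}. Any other class of sets satisfying it with uniform constants can be handled by the same cut-off argument.

Our results concern the eigenvalues and the bound $q_k$, not the computed residuals. Also, although \eqref{e:modulus} is explicit, the compactness step provides no rate in terms of $d_H$. It would be of interest to see whether a quantitative version of Lemma \ref{l:cut} can be kept equally short.

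\end{document}
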